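\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Mtn}{M_{\text{total}}}
\newcommand{\Mwtn}{M_{\text{worst}}}
\newcommand{\Mt}{M_{\text{total}}^{*}}
\newcommand{\Mwt}{M_{\text{worst}}^{*}}

\begin{document}

\title{Distributed Computing with Heterogeneous Communication Constraints: The Optimal Load Region for Two Classes of Nodes}
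\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a MapReduce system in which each of $K$ nodes has its own limit on what it may broadcast in the Shuffle phase. For every $K$, and whenever the limits take at most two values, we determine the \emph{minimum worst-case computation load} and its whole tradeoff with the \emph{total computation load}. The answers are exact after a suitable scaling of the instance, and otherwise hold up to an additive constant that does not depend on the number of files. They follow from a description of the region of all computation and communication loads of two classes of nodes by a linear program with $O(K^2)$ variables and constraints. The converse covers all file assignments and all nonlinear codes. The matching scheme is linear. It compresses multicast messages by parity checks shared among the senders, and its existence is derived from the theory of non-commutative rank. For limits with arbitrarily many values, we find in closed form the communication region of every symmetric file assignment. This gives the minimum worst-case computation load, again up to an additive constant, when the files must be assigned before it is known which node has which limit.
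\end{abstract}

\section{Introduction}

A MapReduce job \cite{DG} maps input files to intermediate values, shuffles these values among the nodes, and reduces them to outputs. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} showed that mapping each file at $r$ nodes allows a coded Shuffle phase with $r$ times less traffic than an uncoded one. They also proved that this is optimal when only the sums of the loads over all nodes are counted.

Sums do not describe a system whose links differ. Shakya, Li and Chen \cite{SLC} therefore gave Node~$k$ its own communication constraint $L_k$. They asked for the minimum total computation load $\Mt$ and for the minimum worst-case computation load $\Mwt$, the number of files mapped by the busiest node. They found $\Mwt$ for two nodes, for three nodes under additional conditions, and for general $K$ when the constraints are very small or very large. They also showed, for three nodes, that the two minima can be incompatible. Between the extreme regimes, their work leaves $\Mwt$ open for $K\geq4$, even for a system with just two kinds of links.

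Related work meets a similar obstacle. For heterogeneous storage, Kiamari, Wang and Avestimehr \cite{KWA} found the minimum total communication load of three nodes. For the closely related device-to-device caching problem, Ibrahim, Zewail and Yener \cite{IZY} gave an XOR scheme and a lower bound by linear programs of exponential size. They proved that the two meet for three users, for nearly equal caches, and for small or large total memory, and they compared them numerically elsewhere. Further heterogeneous schemes appear in \cite{WCJ,XT}, and a general bound on the total communication load appears in \cite{KNL}. Nodes that do not transmit are studied in \cite{TS,UNR}, and individual link capacities are treated in \cite{SG} for particular fixed assignments.

The main contribution of this work is a solution of the problem of \cite{SLC} for any number of nodes divided into two classes, each with its own constraint. We characterize the joint region of the computation and communication loads of both classes (Theorems~\ref{thm:shuffle} and~\ref{thm:region}). It gives $\Mwt$, the tradeoff between $\Mwtn$ and $\Mtn$, and the solution of the problem of \cite{KWA} for any number of nodes with two storage sizes. These results are exact after scaling, and the computation loads are determined for every number of files $N$ up to an additive constant.

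Our second contribution allows $K$ different constraints. We prove a weighted converse for every assignment, and show that it is tight for every \emph{symmetric} assignment, including that of \cite{LMYA} (Theorem~\ref{thm:general}). Symmetric assignments are asymptotically optimal if one does not know in advance which node has which link (Proposition~\ref{prop:blind}). Table~\ref{tb:summary} summarizes the results on the worst-case load.

\begin{table}[t]
\centering
\caption{Characterizations of the minimum worst-case computation load. Here $O_K(1)$ does not depend on $N$ or on the constraints.}\label{tb:summary}
\begin{tabular}{llll}
\toprule
Nodes & Constraints & Accuracy & Reference\\
\midrule
$K=2$ & arbitrary & exact & \cite{SLC}\\
$K=3$ & three special conditions & exact & \cite{SLC}\\
any $K$ & $\sum_kL_k\leq \frac{N}{K-1}$, or $\min_kL_k\geq(K-1)\lceil \frac NK\rceil$ & exact & \cite{SLC}\\
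any $K$ & any two values & additive $O_K(1)$ & Corollary~\ref{cor:worst}\\
any $K$ & arbitrary, known only up to a permutation & additive $O_K(1)$ & Proposition~\ref{prop:blind}\\
\bottomrule
\end{tabular}
\end{table}

Both converses use submodularity in the manner of Shearer's inequality \cite{MT}. For two classes, we take mixed differences of an entropy function on a two-dimensional grid. A positive difference acts as a number of multicast messages. A difference can also be negative, and the scheme realizes it as a number of parity checks on those messages. Compressing composite messages is the idea of composite coding \cite{ABKSW}, and doing so jointly across senders is due to \cite{LOJ}. Our task is to show that the compressed code can be divided among the senders without loss. For this we use a Hall-type theorem for subspaces \cite{FR,IQS}.

Section~\ref{sec:model} defines the system, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} gives examples. The schemes are in Sections~\ref{sec:ach2} and~\ref{sec:achK}, the converse is in Section~\ref{sec:converse}, and Section~\ref{sec:conclusion} concludes. We write $[a:b]=\{a,\dots,b\}$ and $(z)^+=\max\{z,0\}$. Entropy is denoted by $\Hen$, and $\mathbf 1_{\Bc}$ is the indicator of a set $\Bc$.

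\section{System model}\label{sec:model}

We use the model of \cite{SLC}. There are $K\geq2$ nodes, $N$ files and $Q$ output functions, and each node is responsible for $Q/K$ of the functions.

\textbf{\emph{Map phase}}: Node~$k$ is assigned the files $\Mc_k\subseteq[1:N]$ and has computation load $M_k=|\Mc_k|$. For each of these files it computes all $Q$ intermediate values. The intermediate values are independent and uniform on $\F_2^B$. The $Q/K$ values of file $n$ that belong to the functions of Node~$k$ form the \emph{packet} $v_{k,n}$. All entropies are measured in packets, that is, in units of $QB/K$ bits.

\textbf{\emph{Shuffle phase}}: Node~$k$ broadcasts a function $x_k$ of the packets that it has computed, subject to
\[
\Hen(x_k)\leq L_k .
\]
We allow any rational $L_k\geq0$. In \cite{SLC}, $x_k$ may not depend on the packets $v_{k,n}$ intended for Node~$k$ itself. Our schemes obey this restriction and our converses do not need it.

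\textbf{\emph{Reduce phase}}: Node~$k$ must recover $v_{k,1},\dots,v_{k,N}$ from $x=(x_1,\dots,x_K)$ and the packets that it has computed.

\begin{definition}
A scheme has total computation load $\Mtn=\sum_kM_k$ and worst-case computation load $\Mwtn=\max_kM_k$. Their minima over all schemes that meet the constraints are $\Mt$ and $\Mwt$.
\end{definition}

Let $\Ac_n\neq\emptyset$ be the set of nodes that map file $n$, and let $S_\Ac$ be the number of files with $\Ac_n=\Ac$. The \emph{group} of $v_{k,n}$ is $\Ac_n\cup\{k\}$. It consists of the nodes that know this packet or need it.

\begin{definition}
An assignment \emph{supports} $(L_1,\dots,L_K)$ if, for some integer $m\geq1$, the assignment with $mS_\Ac$ files at each set $\Ac$ has a valid Shuffle phase under the constraints $(mL_1,\dots,mL_K)$.
\end{definition}

This repetition has the same effect as the customary splitting of packets. Our results hold for every $B$ and every multiple $Q$ of $K$.

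\section{Main results}\label{sec:main}

\subsection{The case with two classes of nodes}

Partition the nodes into classes $\Kc_1,\Kc_2$ of sizes $K_1,K_2\geq1$, and let $L_k=\lambda_c$ for $k\in\Kc_c$. The \emph{type} of a set of nodes $\Tc$ is $(i,j)=(|\Tc\cap\Kc_1|,|\Tc\cap\Kc_2|)$. Types lie in the grid $\Gc=[0:K_1]\times[0:K_2]$, ordered coordinatewise. A \emph{down-set} is a subset of $\Gc$ closed under decreasing the coordinates, and an \emph{up-set} is the complement of a down-set. For real functions on $\Gc$, write $f(\Dc)=\sum_{(i,j)\in\Dc}f(i,j)$ and
\[
f\preceq g\quad\text{if}\quad f(\Dc)\leq g(\Dc)\ \text{ for every down-set }\Dc .
\]
In products such as $(i-1)y$, the letters $i$ and $j$ denote the coordinate functions.

The \emph{profile} $s(i,j)$ of an assignment is the number of files for which $\Ac_n$ has type $(i,j)$. The assignment is \emph{class-symmetric} if $S_\Ac$ depends only on the type of $\Ac$. The numbers of packets missing at the two classes whose group has type $(i,j)$ are
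\begin{equation}\label{eq:demand}
d_1(i,j)=(K_1-i+1)\,s(i-1,j),\qquad d_2(i,j)=(K_2-j+1)\,s(i,j-1),
\end{equation}
with $s=0$ outside $\Gc$. Consider the following conditions on \emph{nonnegative} functions $p_1,p_2$ and a \emph{real} function $y$ on $\Gc$:
\begin{align}
&d_1\preceq(i-1)y+p_2,\qquad d_2\preceq(j-1)y+p_1,\label{eq:A}\\
&p_1+p_2\preceq y,\qquad p_1(\Gc)+p_2(\Gc)=y(\Gc),\label{eq:B}\\
&p_1(\Gc)\leq K_1\lambda_1,\qquad p_2(\Gc)\leq K_2\lambda_2.\label{eq:C}
\end{align}

\begin{theorem}[Shuffle phase, two classes]\label{thm:shuffle}
If an assignment with profile $s$ supports the constraints $\lambda_1,\lambda_2$, then \eqref{eq:A}--\eqref{eq:C} have a solution. Conversely, if they have a solution, then a class-symmetric assignment with profile $s$ supports these constraints with a linear scheme.
\end{theorem}

The achievability is proved in Section~\ref{sec:ach2} and the converse in Section~\ref{sec:conv2}. To read the conditions, suppose first that $y=p_1+p_2$. Then $p_c(i,j)$ counts the XOR messages sent by class $c$ inside sets of type $(i,j)$. Each message serves all members of its set except the sender. The relation $\preceq$ allows a packet to be delivered inside a subset of its group. In general $y$ may take negative values, which count parity checks.

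Now let the assignment vary. Define $\Rc$ as the set of $(N,\mu_1,\mu_2,\lambda_1,\lambda_2)\in\mathbb R_{\geq0}^5$ for which there are real $s,p_1,p_2\geq0$ and $y$ satisfying \eqref{eq:demand}--\eqref{eq:C} and
\begin{equation}\label{eq:D}
s(0,0)=0,\qquad s(\Gc)=N,\qquad (is)(\Gc)\leq K_1\mu_1,\qquad (js)(\Gc)\leq K_2\mu_2 .
\end{equation}
This is a rational polyhedral cone. By Gale's theorem \cite{Gale}, $f\preceq g$ holds if and only if some nonnegative flow on the upward edges of the grid has net outflow at most $g-f$ at each point. Hence $\Rc$ is described by $O(K_1K_2)$ variables and linear constraints.

\begin{theorem}[Load region, two classes]\label{thm:region}
The following statements hold, with a constant $C$ depending only on $K_1$ and $K_2$.
\begin{enumerate}
\item[(a)] If a scheme meets the constraints $\lambda_1,\lambda_2$ and the average of $M_k$ over $\Kc_c$ is at most $\mu_c$ for $c=1,2$, then $(N,\mu_1,\mu_2,\lambda_1,\lambda_2)\in\Rc$.
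\item[(b)] For each rational point of $\Rc$ with $N>0$ there are an integer $m\geq1$ and a linear scheme with $mN$ files, constraints $m\lambda_c$, and $M_k\leq m\mu_c$ on $\Kc_c$.
\item[(c)] For each point of $\Rc$ with $N$ a positive integer there is a linear scheme with $N$ files, constraints $\lambda_c$, and $M_k\leq\mu_c+C$ on $\Kc_c$.
\end{enumerate}
\end{theorem}

The proof is in Sections~\ref{sec:round} and~\ref{sec:conv2}. Taking $\mu_1=\mu_2$ gives the worst-case load.

\begin{corollary}[Worst, two classes]\label{cor:worst}
Let $\mu^*=\min\{\mu:(N,\mu,\mu,\lambda_1,\lambda_2)\in\Rc\}$. Then
\[
\lceil\mu^*\rceil\leq\Mwt\leq\mu^*+C .
\]
There is an integer $m\geq1$ such that, for every multiple $m'$ of $m$, the system with parameters $m'(N,\lambda_1,\lambda_2)$ has $\Mwt=m'\mu^*$.
\end{corollary}

Similarly, fix $N,\mu_1,\mu_2$ and minimize $K_1\lambda_1+K_2\lambda_2$ over $\Rc$. The value is the minimum total communication load, after scaling, of nodes with the two storage sizes $\mu_1,\mu_2$. Schemes with unequal communication loads inside a class are covered, because the converse uses only the sum of the $L_k$ over each class.

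\subsection{The case with general constraints}

Let $L_1,\dots,L_K$ be arbitrary. An assignment is \emph{symmetric} if $S_\Ac=\sigma_{|\Ac|}$ for some $\sigma_1,\dots,\sigma_K$. For $\theta\in\mathbb R^K_{\geq0}$ and $|\Tc|\geq2$, define
\[
\phi_\theta(\Tc)=\min_{\Bc\subseteq\Tc,\ |\Bc|\geq2}\ \frac{\sum_{k\in\Bc}\theta_k}{|\Bc|-1}.
\]

\begin{theorem}[General constraints]\label{thm:general}
If any assignment supports $(L_1,\dots,L_K)$, then for every $\theta\in\mathbb R^K_{\geq0}$,
\begin{equation}\label{eq:weighted}
\sum_k\theta_kL_k\geq\sum_{\Ac\neq\emptyset}S_\Ac\sum_{k\notin\Ac}\bigl(\phi_\theta(\Ac\cup\{k\})-\theta_k\bigr)^+ .
\end{equation}
A symmetric assignment supports $(L_1,\dots,L_K)$ if and only if
\begin{equation}\label{eq:symregion}
\sum_k\theta_kL_k\geq\sum_{|\Tc|\geq2}\sigma_{|\Tc|-1}\,\phi_\theta(\Tc)\qquad\text{for all }\theta\in\mathbb R^K_{\geq0}.
\end{equation}
\end{theorem}

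The proof is in Sections~\ref{sec:achK} and~\ref{sec:convK}. For $\theta=(1,\dots,1)$, the bound \eqref{eq:weighted} is that of \cite[Lemma~1]{LMYA}.

\begin{proposition}[Worst, unknown order of the links]\label{prop:blind}
Let $\Mwtn^\circ$ be the least worst-case computation load of an assignment that has a valid Shuffle phase for every permutation of $(L_1,\dots,L_K)$. Then $\mu^\circ\leq\Mwtn^\circ\leq\mu^\circ+C'$, where $C'$ depends only on $K$ and
\[
\mu^\circ=\min\Bigl\{\sum_{r=1}^K\tbinom{K-1}{r-1}\sigma_r\ :\ \sigma\in\mathbb R^K_{\geq0},\ \sum_{r=1}^K\tbinom Kr\sigma_r=N,\ \eqref{eq:symregion}\text{ holds}\Bigr\}.
\]
\end{proposition}

\subsection{Tradeoff between $\Mt$ and $\Mwt$}

For two classes and $\mu\geq\mu^*$, let
\[
\Lambda(\mu)=\min\{K_1\mu_1+K_2\mu_2:\ (N,\mu_1,\mu_2,\lambda_1,\lambda_2)\in\Rc,\ \mu_1,\mu_2\leq\mu\}.
\]
This function is convex and piecewise linear. Theorem~\ref{thm:region} shows that it is the tradeoff curve.

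\begin{corollary}[Tradeoff, two classes]
Every scheme with $\Mwtn\leq\mu$ has $\Mtn\geq\Lambda(\mu)$. Some scheme has $\Mwtn\leq\mu+C$ and $\Mtn\leq\Lambda(\mu)+KC$. In particular, $\Lambda(N)\leq\Mt\leq\Lambda(N)+KC$.
\end{corollary}

Thus the two minima are compatible, to first order as the instance is scaled, exactly when $\Lambda(\mu^*)=\Lambda(N)$.

\section{Examples}\label{sec:examples}

\subsection{Example with $K=4$, $L_1=L_2=\lambda_1$, $L_3=L_4=\lambda_2$}

Take $\theta=(1,1,2,2)$. The coefficient of $S_\Ac$ in \eqref{eq:weighted} depends on the type $(i,j)$ of $\Ac$ as follows:
\[
\begin{array}{c|cccccccc}
(i,j)&(1,0)&(0,1)&(2,0)&(1,1)&(0,2)&(2,1)&(1,2)&(2,2)\\\hline
\text{coefficient}&3&6&0&3/2&3&0&1&0
\end{array}
\]
Each entry is at least $4-2i-j/2$. Summing over the files gives
\begin{equation}\label{eq:example}
5\Mwtn\geq4N-2\lambda_1-4\lambda_2 .
\end{equation}
Three schemes attain this bound.
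\begin{itemize}
\item For $(N,\lambda_1,\lambda_2)=(12,3,3)$, the scheme of \cite{LMYA} with $r=2$ has $\Mwtn=6$.
\item For $(4,3,0)$, place files $1,2,3,4$ at $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. Node~1 sends $v_{2,1}$, $v_{2,2}$ and $v_{4,1}\oplus v_{3,2}$, and Node~2 acts symmetrically. Here $\Mwtn=2$.
\item For $(6,2,0)$, place files $1,2$ at $\{1,2\}$, files $3,4$ at $\{1,3,4\}$ and files $5,6$ at $\{2,3,4\}$. Node~1 sends $v_{2,3}\oplus v_{3,1}$ and $v_{2,4}\oplus v_{4,1}$. Node~2 sends $v_{1,5}\oplus v_{3,2}$ and $v_{1,6}\oplus v_{4,2}$. Here $\Mwtn=4$.
\end{itemize}
So \eqref{eq:example} is tight for every sum of copies of these triples. For $(22,8,3)$ we get $\Mwt=12$, whereas the bound of \cite{LMYA} gives $11$ and the cut-set bound of \cite{SLC} gives $10$.

\subsection{Example with parity checks: $K_1=3$, $K_2=2$, $N=12$, $\lambda_1=3$, $\lambda_2=0$}\label{sec:excheck}

Let $\Kc_1=\{1,2,3\}$ and $\Kc_2=\{4,5\}$, and fix the assignment with two files at each set of type $(2,1)$. Then $d_1(3,1)=d_2(2,2)=12$. A solution of \eqref{eq:A}--\eqref{eq:C} has the nonzero values
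\[
y(3,1)=y(2,2)=6,\quad y(3,2)=-3,\quad p_1(3,1)=3,\quad p_1(2,2)=6 .
\]
Here is a scheme with these loads. Each node of $\Kc_1$ handles one file from each of the four sets that contain it. For Node~1, write $v_k^{ab}$ for the packet intended for Node~$k$ from its file at $\{1,a,b\}$, and form
\[
z_b=v_2^{3b}\oplus v_3^{2b}\quad(b=4,5),\qquad z_a=v_4^{a5}\oplus v_5^{a4}\quad(a=2,3).
\]
Each Node~$k\in[2:5]$ already knows $z_k$. Node~1 sends only $z_2\oplus z_3$, $z_2\oplus z_4$ and $z_2\oplus z_5$. Every receiver then learns all four sums and extracts its two packets. Nodes~2 and~3 do the same with their files, so $9$ transmissions deliver $24$ packets.

By contrast, a single XOR from $\Kc_1$ that is decoded on its own serves at most two nodes. Among three receivers, any two would have to share a file with the sender, and so would have to lie in different classes. Such messages therefore need $12$ transmissions for this assignment.

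\section{Achievability for two classes of nodes}\label{sec:ach2}

Fix a class-symmetric assignment and a solution of \eqref{eq:A}--\eqref{eq:C}. The data are rational, so we may take the solution to be rational. Repeat the assignment and scale the solution so that all counts below are integers.

\subsection{Slots, checks and requests}

For each type $(i,j)$, create $(y(i,j))^+$ \emph{slots} and $(-y(i,j))^+$ \emph{checks}, spread evenly over the sets of that type. Denote the set of a slot $\pi$ by $\Tc_\pi$ and that of a check $\nu$ by $\Tc_\nu$. A \emph{request} $\rho$ is a packet missing at the node $k_\rho$ for which it is intended, and $\Tc_\rho$ is its group.

Add dummy requests, which are zero packets with group $[1:K]$, evenly within each class, until both relations in \eqref{eq:A} are equalities on $\Gc$. No other down-set contains $(K_1,K_2)$, so \eqref{eq:A} still holds for the new counts $\tilde d_1,\tilde d_2$. Taking complements, we have for every up-set $\Vc$
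\begin{equation}\label{eq:up}
\tilde d_1(\Vc)\geq((i-1)y+p_2)(\Vc),\quad \tilde d_2(\Vc)\geq((j-1)y+p_1)(\Vc),\quad y(\Vc)\leq(p_1+p_2)(\Vc).
\end{equation}
For $k\in\Kc_c$, put $\ell_k=p_c(\Gc)/K_c\leq\lambda_c$. Since $(iy)(\Gc)-\tilde d_1(\Gc)=p_1(\Gc)$, and likewise for class~2,
\begin{align}
\ell_k&=\#\{\pi:k\in\Tc_\pi\}-\#\{\nu:k\in\Tc_\nu\}-\#\{\rho:k_\rho=k\},\label{eq:count1}\\
\textstyle\sum_k\ell_k&=y(\Gc)=\#\text{slots}-\#\text{checks}.\label{eq:count2}
\end{align}

Let $\F$ be the algebraic closure of $\F_2$ and let $t\geq1$. Call $(\nu,\pi)$ \emph{admissible} if $\Tc_\pi\subseteq\Tc_\nu$, and call $(\rho,\pi)$ admissible if $k_\rho\in\Tc_\pi\subseteq\Tc_\rho$. Choose a $t\times t$ block over $\F$ for each admissible pair, and put a zero block at every other pair. This gives a matrix $G$ with block rows indexed by the checks, and matrices $D_k$ with block rows indexed by the requests of Node~$k$. The block columns of all these matrices are indexed by the slots. Let $J_k$ be the space of column vectors supported on the slots $\pi$ with $k\in\Tc_\pi$, and let
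\[
Y_k=\{u\in J_k:\ Gu=0,\ D_ku=0\}.
\]

\begin{lemma}\label{lm:generic}
For some $t$, the blocks can be chosen so that $G$ has full row rank and the sum $Y_1+\dots+Y_K$ is direct.
\end{lemma}

We first show how the lemma gives a scheme.

\subsection{The Shuffle and Reduce phases}

Let $G_k$ consist of the rows of $G$ for the checks with $k\in\Tc_\nu$. The other rows vanish on $J_k$. Thus $Y_k$ is the kernel of the map $u\mapsto(G_ku,D_ku)$ on $J_k$. By \eqref{eq:count1}, $\dim Y_k\geq t\ell_k$, with equality exactly when this map is onto. By Lemma~\ref{lm:generic} and \eqref{eq:count2}, the $Y_k$ form a direct sum inside $\ker G$, which has dimension $t\sum_k\ell_k$. Consequently
\begin{equation}\label{eq:structure}
\dim Y_k=t\ell_k,\qquad \ker G=Y_1\oplus\dots\oplus Y_K,\qquad (G_k,D_k)\text{ is onto on }J_k .
\end{equation}

All entries lie in some finite field $\F_{2^b}$, and \eqref{eq:structure} holds over that field. Repeat the assignment a further $tb$ times, and treat each bit position of the packets separately. Each request is then an element of $\F_{2^b}^t$. Let $v_k$ be the column of all requests of Node~$k$, and define
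\[
z=\sum_kD_k^{\mathsf T}v_k .
\]
The block of $z$ at a slot $\pi$ involves only requests with $\Tc_\pi\subseteq\Tc_\rho$. A node $k\in\Tc_\pi$ knows all such requests except its own. Hence, for $u\in J_k$,
\begin{equation}\label{eq:side}
u^{\mathsf T}z=(D_ku)^{\mathsf T}v_k+(\text{a quantity known to Node }k).
\end{equation}

\emph{Shuffle phase}: Node~$k$ broadcasts $u^{\mathsf T}z$ for $u$ in a basis of $Y_k$. It can compute these symbols by \eqref{eq:side}, using only packets intended for other nodes. It sends $tb\,\ell_k$ bits per bit position, which meets the repeated constraint.

\emph{Reduce phase}: By \eqref{eq:structure}, every node learns $u^{\mathsf T}z$ for all $u\in\ker G$. For each unit vector $e$, Node~$k$ chooses $u\in J_k$ with $G_ku=0$ and $D_ku=e$. Then $Gu=0$, and \eqref{eq:side} reveals $e^{\mathsf T}v_k$. So Node~$k$ recovers $v_k$.

This proves the achievability of Theorem~\ref{thm:shuffle}, given Lemma~\ref{lm:generic}.

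\subsection{Proof of Lemma~\ref{lm:generic}}

We use the following known characterization of full non-commutative rank.

\begin{lemma}[\cite{FR,IQS}]\label{lm:nc}
Let $A_1,\dots,A_m:V\to W$ be linear maps between finite-dimensional spaces over an algebraically closed field. Suppose that $\dim(A_1U+\dots+A_mU)\geq\dim U$ for every subspace $U\subseteq V$. Then for some $t\geq1$ there are $t\times t$ matrices $Z_1,\dots,Z_m$ such that $\sum_lA_l\otimes Z_l$ is injective.
\end{lemma}

The cited statement has $\dim V=\dim W$. To reduce to it, add a summand of dimension $\dim W-\dim V$ to $V$. Extend each $A_l$ by zero, and add to the list a basis of the maps into $W$ that vanish on $V$. A subspace not contained in $V$ then has all of $W$ as its image, so the hypothesis is preserved.

\emph{Step 1: The rank of $G$.} Join checks to slots along admissible pairs, and let $\Gamma(X)$ be the set of neighbors of a set $X$ of checks. The function $|X|-|\Gamma(X)|$ is supermodular, so it has a unique largest maximizer $X$. By uniqueness, $X$ is invariant under permutations of the nodes within classes and of checks with the same set. It therefore consists of all checks of certain types. If $\Dc$ is the down-set generated by these types, then $\Gamma(X)$ consists of all slots with type in $\Dc$. Hence $|\Gamma(X)|-|X|\geq y(\Dc)\geq0$ by \eqref{eq:B}.

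By Hall's theorem, the checks can be matched to distinct slots. Identity blocks on the matching give $G$ full row rank, for every $t$.

\emph{Step 2: Reduction to nested families.} For a set of nodes $\Tc$, let $V_\Tc\subseteq\F^K$ be the space of vectors that are supported on $\Tc$ and have coordinate sum zero. Put
\[
V=\bigoplus_\pi V_{\Tc_\pi},\qquad W=\bigoplus_\nu\F^{\Tc_\nu}\oplus\bigoplus_\rho\F .
\]
For an admissible pair $(\nu,\pi)$, let $A_{\nu,\pi}:V\to W$ copy the component at $\pi$ into the summand of $\nu$. For an admissible pair $(\rho,\pi)$, let $A_{\rho,\pi}$ copy coordinate $k_\rho$ of that component into the summand of $\rho$.

An element of $V\otimes\F^t$ is a tuple $(u_k)_k$ with $u_k\in J_k$ and $\sum_ku_k=0$. If the $Z_l$ are the chosen blocks, then $\sum_lA_l\otimes Z_l$ sends this tuple to $(G_ku_k,D_ku_k)_k$. Injectivity of this map says that the sum of the $Y_k$ is direct. Injectivity and full rank of $G$ are Zariski-open conditions on the blocks, so they can hold together if each can hold alone. It remains to verify the hypothesis of Lemma~\ref{lm:nc}.

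Call a family $\mathbf U=(U_\Tc)_\Tc$ of subspaces $U_\Tc\subseteq V_\Tc$ \emph{nested} if $\Tc'\subseteq\Tc$ implies $U_{\Tc'}\subseteq U_\Tc$. Say that it \emph{hits} a request $\rho$ if coordinate $k_\rho$ is not identically zero on $U_{\Tc_\rho}$. Define
\[
\Delta(\mathbf U)=\sum_\pi\dim U_{\Tc_\pi}-\sum_\nu\dim U_{\Tc_\nu}-\#\{\text{requests hit by }\mathbf U\}.
\]
Given $U\subseteq V$, let $U_\Tc$ be the sum of the projections of $U$ to the slots with $\Tc_\pi\subseteq\Tc$. This family is nested, and $\dim U\leq\sum_\pi\dim U_{\Tc_\pi}$. The dimension of $\sum_lA_lU$ equals $\sum_\nu\dim U_{\Tc_\nu}$ plus the number of requests hit. So it suffices to prove that $\Delta\leq0$ on all nested families.

\emph{Step 3: Symmetry of a maximizer.} Nested families are closed under termwise sums and intersections. Dimension is modular under these operations, and the indicator of hitting a request is submodular. Thus $\Delta$ is supermodular, and a sum of maximizers is a maximizer. Let $\mathbf U$ be the unique largest maximizer. It is invariant under all permutations of the nodes within classes.

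Let $\Vc_c$ be the set of types for which $U_\Tc$ does not vanish identically on $\Kc_c$. This is an up-set. By invariance, $\mathbf U$ hits exactly $\tilde d_1(\Vc_1)+\tilde d_2(\Vc_2)$ requests. Invariance also gives the following fact:
\begin{equation}\label{eq:standard}
\text{if some }u\in U_\Tc\text{ is not constant on }\Tc\cap\Kc_c,\text{ then }U_\Tc\supseteq V_{\Tc\cap\Kc_c}.
\end{equation}
Indeed, suppose that $u$ differs at $k,k'\in\Tc\cap\Kc_c$. Subtracting its image under the transposition of $k,k'$ gives a nonzero multiple of $\mathbf 1_{\{k\}}-\mathbf 1_{\{k'\}}$. The permutations of this vector span $V_{\Tc\cap\Kc_c}$.

\emph{Step 4: $U_\Tc\supseteq V_{\Tc\cap\Kc_c}$ whenever the type of $\Tc$ is in $\Vc_c$.} Take $c=1$; the other case is symmetric. The claim is trivial for $i\leq1$, so fix $i\geq2$. Let $\Sigma$ be the set of $j$ for which the claim fails at $(i,j)\in\Vc_1$, and suppose that $\Sigma\neq\emptyset$. By nestedness, $\Sigma$ is an interval.

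Let $\Tc$ have type $(i,j)$ with $j\in\Sigma$. By \eqref{eq:standard}, all vectors of $U_\Tc$ are constant on $\Tc\cap\Kc_1$. Therefore $U_{\Tc'}$ vanishes on $\Kc_1$ for every $\Tc'\subseteq\Tc$ with fewer than $i$ nodes of class~1. The same is true if $\Tc'$ has type $(i,j')$ with $j'<\min\Sigma$, because that type is not in $\Vc_1$.

Fix $j^*\in\Sigma$. For all $\Tc$ of type $(i,j)$ with $j\in\Sigma$ and $j\leq j^*$, replace $U_\Tc$ by its subspace vanishing on $\Kc_1$. By the preceding paragraph, the family remains nested. Each changed dimension drops by one, and no new request is hit. Since $\mathbf U$ is a maximizer,
\begin{equation}\label{eq:partial}
\sum_{j\in\Sigma,\ j\leq j^*}y(i,j)\geq0\qquad\text{for every }j^*\in\Sigma .
\end{equation}

Now return to $\mathbf U$, and add $V_{\Tc\cap\Kc_1}$ to $U_\Tc$ for all $\Tc$ of type in $\{i\}\times\Sigma$. This family is also nested. To see this, let $\Tc'\supseteq\Tc$. If $\Tc'$ has more than $i$ nodes of class~1, then $U_{\Tc'}$ has a vector that is not constant on $\Tc'\cap\Kc_1$, and \eqref{eq:standard} applies. Otherwise $U_{\Tc'}$ is enlarged as well, or it already contains $V_{\Tc\cap\Kc_1}$.

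No new request is hit, since the changed types were in $\Vc_1$. At type $(i,j)$ the dimension grows by
\[
\delta_j=i-1-\dim(U_\Tc\cap V_{\Tc\cap\Kc_1})>0,
\]
and $\delta_j$ is nonincreasing in $j$ by nestedness. Summation by parts and \eqref{eq:partial} give $\sum_{j\in\Sigma}\delta_jy(i,j)\geq0$. We have obtained a maximizer strictly larger than $\mathbf U$, a contradiction.

\emph{Step 5: The value of $\Delta$.} Let $\Vc_0$ be the set of types for which some vector of $U_\Tc$ has a nonzero sum over $\Kc_1$. This is an up-set. The total sum of such a vector is zero, so $\Vc_0\subseteq\Vc_1\cap\Vc_2$. By Step~4, the vectors of $U_\Tc$ with zero sum over $\Kc_1$ form the direct sum of those $V_{\Tc\cap\Kc_c}$ for which the type lies in $\Vc_c$. Hence
\[
\dim U_\Tc=(i-1)\mathbf 1_{\Vc_1}+(j-1)\mathbf 1_{\Vc_2}+\mathbf 1_{\Vc_0}.
\]
Using \eqref{eq:up} and $p_1,p_2\geq0$, we conclude that
\begin{align*}
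\Delta(\mathbf U)&=((i-1)y)(\Vc_1)+((j-1)y)(\Vc_2)+y(\Vc_0)-\tilde d_1(\Vc_1)-\tilde d_2(\Vc_2)\\
&\leq-p_2(\Vc_1)-p_1(\Vc_2)+(p_1+p_2)(\Vc_0)\leq0 .
\end{align*}
This proves Lemma~\ref{lm:generic}.

\subsection{Achievability of Theorem~\ref{thm:region}}\label{sec:round}

For a rational point of $\Rc$, choose a rational solution of \eqref{eq:demand}--\eqref{eq:D}. Scale it so that the $s(i,j)$ files can be spread evenly over the sets of type $(i,j)$. Each node of $\Kc_1$ then maps $(is)(\Gc)/K_1$ files, and each node of $\Kc_2$ maps $(js)(\Gc)/K_2$ files. Theorem~\ref{thm:shuffle} gives part (b).

The cone $\Rc$ has finitely many rational generators. By (b), each generator with $N>0$ can be scaled to a point attained by a scheme. Let $N_0$ be the largest number of files in these schemes. By Carath\'eodory's theorem, any point of $\Rc$ is a nonnegative combination of at most five generators. Discard those with $N=0$, round the other coefficients down, and run that many copies of each scheme on disjoint files. At most $5N_0$ files remain. Assign them to all nodes, which needs no communication. This proves (c) with $C=5N_0$.

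\section{Achievability for general constraints}\label{sec:achK}

Under a symmetric assignment, each node of a set $\Tc$ misses $\sigma_{|\Tc|-1}$ packets with group $\Tc$. Fix $\Bc\subseteq\Tc$ with $|\Bc|\geq2$, and take $|\Bc|-1$ of these packets for every $k\in\Tc$. Give the packets of Node~$k$ to distinct senders in $\Bc\setminus\{k\}$, and let each sender broadcast the XOR of the packets given to it. Every node of $\Tc$ knows all terms except its own, so it decodes. This is the exchange of \cite{LMYA} with the senders restricted to $\Bc$.

Mixing these exchanges, the assignment supports every rational vector in
\begin{equation}\label{eq:minkowski}
\sum_{|\Tc|\geq2}\sigma_{|\Tc|-1}\operatorname{conv}\Bigl\{\frac{\mathbf 1_\Bc}{|\Bc|-1}:\Bc\subseteq\Tc,\ |\Bc|\geq2\Bigr\}+\mathbb R^K_{\geq0}.
\end{equation}
For $\theta\geq0$, the minimum of $\sum_k\theta_kL_k$ over this polyhedron is the right-hand side of \eqref{eq:symregion}. So \eqref{eq:minkowski} is exactly the region \eqref{eq:symregion}, which proves the achievability of Theorem~\ref{thm:general}.

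For Proposition~\ref{prop:blind}, take an optimal real $\sigma$. By \eqref{eq:minkowski}, there are amounts $\xi_{\Tc,\Bc}\geq0$ with $\sum_\Bc\xi_{\Tc,\Bc}=\sigma_{|\Tc|-1}$ whose exchanges meet the constraints. Round each amount down to a multiple of $|\Bc|-1$. This loses less than $K2^K$ for each $\Tc$. Place $\lfloor(\sigma_r-K2^K)^+\rfloor$ files at every set of size $r<K$, and the remaining files at all nodes. The rounded exchanges suffice for this assignment, and its load is at most $\mu^\circ+2^K(K2^K+1)$. Being symmetric, it works for every permutation of the constraints.

\section{Converse}\label{sec:converse}

All bounds below are homogeneous in the numbers of files and the constraints, so it is enough to consider a single valid scheme. For a family $\Fc$ of sets of nodes, let $E_\Fc$ be the collection of packets whose group is in $\Fc$. Let $\Fc^c$ be the complementary family, and define
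\[
h(\Fc)=\Hen(x\mid E_{\Fc^c}),\qquad\psi_k(\Fc)=\Hen(x_k\mid x_1,\dots,x_{k-1},E_{\Fc^c}).
\]
These functions are nondecreasing in $\Fc$ and vanish at $\emptyset$. Moreover, $\sum_k\psi_k=h$ and $\psi_k\leq L_k$. For disjoint families $\Fc$ and $\Fc'$, independence of the packets gives
\[
h(\Fc\cup\Fc')-h(\Fc)=\Hen(E_{\Fc'})-\Hen(E_{\Fc'}\mid x,E_{(\Fc\cup\Fc')^c}).
\]
This increment cannot increase when $\Fc$ grows. That is, $h$ is submodular.

Let $R_k(\Fc)$ be the number of packets $v_{k,n}$ with $n\notin\Mc_k$ whose group is in $\Fc$.

\begin{lemma}\label{lm:chain}
List the members of $\Fc$ in any order $\Tc_1,\dots,\Tc_m$, and put $\eta_l=h(\{\Tc_1,\dots,\Tc_l\})-h(\{\Tc_1,\dots,\Tc_{l-1}\})$. Then, for every $k$,
\[
R_k(\Fc)+\psi_k(\Fc)\leq\sum_{l:\,k\in\Tc_l}\eta_l .
\]
\end{lemma}

\begin{proof}
Let $\Fc_0$ consist of the members of $\Fc$ that do not contain $k$. The packets in $E_{\Fc\setminus\Fc_0}$ are of two kinds: those computed by Node~$k$, denoted by $Z$, and those that it needs but misses, denoted by $Z'$. Every packet computed by Node~$k$ is in $Z$ or in $E_{\Fc^c}$. Therefore
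\[
h(\Fc)-h(\Fc_0)=I(x;Z\mid E_{\Fc^c})+I(x;Z'\mid Z,E_{\Fc^c})\geq\psi_k(\Fc)+R_k(\Fc).
\]
Here the first mutual information is at least $I(x_k;Z\mid x_1,\dots,x_{k-1},E_{\Fc^c})=\psi_k(\Fc)$. The second equals $\Hen(Z')=R_k(\Fc)$, because Node~$k$ decodes $Z'$.

Now pass from $\Fc_0$ to $\Fc$ by adding the sets that contain $k$ in the listed order. When $\Tc_l$ is added, all of $\Tc_1,\dots,\Tc_{l-1}$ are present. By submodularity, the increment is at most $\eta_l$.
\end{proof}

\subsection{Converse proof of Theorems~\ref{thm:shuffle} and~\ref{thm:region}}\label{sec:conv2}

Identify a set of types with the family of all sets of nodes having those types. Put $\Psi_c=\sum_{k\in\Kc_c}\psi_k$, so that $\Psi_1+\Psi_2=h$. Let $\bar h(i,j)=h([0:i]\times[0:j])$, with $\bar h=0$ if $i=-1$ or $j=-1$, and define
\[
y(i,j)=\bar h(i,j)-\bar h(i-1,j)-\bar h(i,j-1)+\bar h(i-1,j-1).
\]
Then $y(\Gc)=h(\Gc)$.

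Let $\Dc$ be a nonempty down-set. Its nonempty columns are $\{i\}\times[0:j_i]$, with $j_0\geq j_1\geq\cdots$. Let $\Dc_i$ be the union of columns $0,\dots,i$, let $\Dc_{-1}=\emptyset$, and put $\zeta_i=h(\Dc_i)-h(\Dc_{i-1})$. Since $\Dc_{i-1}$ contains the rectangle $[0:i-1]\times[0:j_i]$, submodularity gives
\begin{equation}\label{eq:column}
\zeta_i\leq\bar h(i,j_i)-\bar h(i-1,j_i)=\sum_{j\leq j_i}y(i,j),\qquad\text{with equality for }i=0 .
\end{equation}
Summing over $i$ yields
\begin{equation}\label{eq:hy}
\Psi_1(\Dc)+\Psi_2(\Dc)=\sum_i\zeta_i\leq y(\Dc).
\end{equation}

Apply Lemma~\ref{lm:chain} to $\Dc$, listed column by column, and sum over $k\in\Kc_1$. Each set in column $i$ has $i$ members in $\Kc_1$, so
\[
d_1(\Dc)+\Psi_1(\Dc)\leq\sum_ii\,\zeta_i .
\]
Subtract the equality in \eqref{eq:hy} and use \eqref{eq:column}. The only negative coefficient occurs at $i=0$, where \eqref{eq:column} is an equality. We obtain
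\[
d_1(\Dc)-\Psi_2(\Dc)\leq\sum_i(i-1)\zeta_i\leq((i-1)y)(\Dc).
\]
The same argument with rows in place of columns involves the \emph{same} function $y$. Thus, with $e_1=d_1-(i-1)y$ and $e_2=d_2-(j-1)y$, every down-set satisfies
\begin{equation}\label{eq:ePsi}
e_1(\Dc)\leq\Psi_2(\Dc),\qquad e_2(\Dc)\leq\Psi_1(\Dc).
\end{equation}

It remains to replace the set functions $\Psi_c$ by additive ones. This is a separation argument of the kind in \cite{Frank}. We claim that there are $p_1,p_2\geq0$ with
\begin{equation}\label{eq:sandwich}
e_1\preceq p_2,\qquad e_2\preceq p_1,\qquad p_1+p_2\preceq y,\qquad p_c(\Gc)=\Psi_c(\Gc)\ \ (c=1,2).
\end{equation}
Suppose not. Farkas' lemma then provides nonnegative combinations $\alpha,\beta,\gamma$ of indicators of down-sets, and real numbers $\omega_1,\omega_2$, such that $\gamma\geq\alpha+\omega_2$ and $\gamma\geq\beta+\omega_1$ pointwise, and
\begin{equation}\label{eq:farkas}
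(\alpha e_1)(\Gc)+(\beta e_2)(\Gc)+\omega_1\Psi_1(\Gc)+\omega_2\Psi_2(\Gc)>(\gamma y)(\Gc).
\end{equation}
Adding one constant to $\gamma$, $\omega_1$ and $\omega_2$ changes both sides equally, so assume $\omega_1,\omega_2\geq0$. The superlevel sets of $\alpha,\beta,\gamma$ are down-sets. By monotonicity of $\Psi_2$ and \eqref{eq:ePsi},
\[
\int_0^\infty\Psi_2(\{\gamma>\tau\})\,d\tau\geq\omega_2\Psi_2(\Gc)+\int_0^\infty\Psi_2(\{\alpha>\tau\})\,d\tau\geq\omega_2\Psi_2(\Gc)+(\alpha e_1)(\Gc).
\]
The analogous bound holds for $\Psi_1$, with $\omega_1$, $\beta$ and $e_2$. By \eqref{eq:hy}, the two left-hand sides sum to at most $\int_0^\infty y(\{\gamma>\tau\})\,d\tau=(\gamma y)(\Gc)$. This contradicts \eqref{eq:farkas} and proves \eqref{eq:sandwich}.

Since $\Psi_1(\Gc)+\Psi_2(\Gc)=y(\Gc)$ and $\Psi_c(\Gc)\leq\sum_{k\in\Kc_c}L_k$, the functions in \eqref{eq:sandwich} satisfy \eqref{eq:A}--\eqref{eq:C}. No symmetry of the scheme was used. Finally, $(is)(\Gc)=\sum_{k\in\Kc_1}M_k$ and $(js)(\Gc)=\sum_{k\in\Kc_2}M_k$, which gives \eqref{eq:D} and Theorem~\ref{thm:region}(a).

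\subsection{Converse proof of Theorem~\ref{thm:general}}\label{sec:convK}

Write $\phi=\phi_\theta$. For $\Bc\subseteq\Tc$, the sum $\sum_{k\in\Bc}(\phi(\Tc)-\theta_k)$ is at most $\phi(\Tc)$. This is clear for $|\Bc|\leq1$, and it follows from the definition of $\phi$ for $|\Bc|\geq2$. Equality holds at a minimizer in that definition. Maximizing over $\Bc$ gives
\begin{equation}\label{eq:identity}
\sum_{k\in\Tc}(\phi(\Tc)-\theta_k)^+=\phi(\Tc).
\end{equation}

List the sets with at least two nodes in nonincreasing order of $\phi$, and let $\eta_\Tc$ be the increments of $h$ along this list. Each family $\Fc_\tau=\{\Tc:|\Tc|\geq2,\ \phi(\Tc)>\tau\}$ is an initial segment. Apply Lemma~\ref{lm:chain} to $\Fc_\tau$, integrate over $\tau>\theta_k$, and sum over $k$. By \eqref{eq:identity},
\begin{align*}
\sum_k\int_{\theta_k}^\infty\bigl(R_k(\Fc_\tau)+\psi_k(\Fc_\tau)\bigr)\,d\tau&\leq\sum_\Tc\eta_\Tc\sum_{k\in\Tc}(\phi(\Tc)-\theta_k)^+=\sum_\Tc\eta_\Tc\,\phi(\Tc)\\
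&=\int_0^\infty h(\Fc_\tau)\,d\tau=\sum_k\int_0^\infty\psi_k(\Fc_\tau)\,d\tau .
\end{align*}
Cancelling the common terms leaves
\[
\sum_k\int_{\theta_k}^\infty R_k(\Fc_\tau)\,d\tau\leq\sum_k\int_0^{\theta_k}\psi_k(\Fc_\tau)\,d\tau\leq\sum_k\theta_kL_k .
\]
The left-hand side is the right-hand side of \eqref{eq:weighted}. For a symmetric assignment, collecting the terms with the same $\Tc=\Ac\cup\{k\}$ and using \eqref{eq:identity} turns \eqref{eq:weighted} into \eqref{eq:symregion}.

\subsection{Converse proof of Proposition~\ref{prop:blind}}

Suppose that an assignment works for every permutation of the constraints. Apply \eqref{eq:weighted} to each permutation, with the weights permuted in the same way. The left-hand side is always $\sum_k\theta_kL_k$. Averaging the right-hand sides replaces $S_\Ac$ by its average $\sigma_{|\Ac|}$ over the sets of the same size. So $\sigma$ satisfies \eqref{eq:symregion}, and $\sum_r\binom Kr\sigma_r=N$. Therefore
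\[
\Mwtn\geq\frac1K\sum_kM_k=\sum_r\binom{K-1}{r-1}\sigma_r\geq\mu^\circ .
\]

\section{Conclusion}\label{sec:conclusion}

For any number of nodes in two classes, one linear program of quadratic size determines the computation and communication loads, including the minimum worst-case computation load and its tradeoff with the total load. The description is exact after scaling, and holds up to an additive constant in the computation loads otherwise. For arbitrary constraints, we found the communication region of every symmetric assignment.

Three questions remain. When the constraints take three or more values and are known at the time of assignment, we have not characterized $\Mwt$. The parity checks improve on separately decoded XOR messages for some fixed assignments, as in Section~\ref{sec:excheck}, but we have not determined whether they are needed at an optimal assignment. Finally, our additive constants and scaling factors may be very large, and it would be useful to know how few files suffice.

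\end{document}
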